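# A Short Proof of the Layer Bound for Query Answering over Augmented Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational Graph Convolutional Networks (RGCNs) can answer tree-shaped conjunctive queries over incomplete knowledge graphs (KGs), but each layer carries information across only one fact. Pflueger, Tena Cucala, and Kostylev showed how augmenting the KG with matches of query fragments helps. Suppose that the completion function is monotonic under homomorphisms, $s$-local, and $k$-incomplete for the query, and that some RGCN computes the answers over the completion. Then a hyper-relational network with $k(s+1)+1$ layers computes these answers from the fully augmented KG. In this paper, we give a short, self-contained proof of their theorem, with the same assumptions, the same bound, and the same network model, in which the aggregation, combination, and classification functions are unrestricted. The proof rests on one choice: for each answer, we take a largest among the inclusion-minimal trees that witness it. The bound then follows by counting along a single path.

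**Keywords:** Query answering · Knowledge graphs · Graph neural networks · Homomorphisms

## 1 Introduction

A *knowledge graph* (KG) is a finite set of unary and binary facts. It often records only part of the truth, so the answers that a user wants are the answers over a larger, hidden KG, its *completion*. A *Relational Graph Convolutional Network* (RGCN) [9] can be trained to predict these answers. Since each layer passes information only between neighbouring constants, deep queries call for deep networks.

The GNNQ approach of Pflueger, Tena Cucala, and Kostylev [7] first *augments* the KG with one fact for each match of a connected fragment of the query. It then applies a *Hyper-Relational Graph Convolutional Network* (HRGCN), which crosses such a fact in one layer. Their main theorem concerns tree-shaped queries and completions that respect homomorphisms, derive each fact within distance $s$, and need to supply at most $k$ facts per answer. It says that if any RGCN computes the answers, then an HRGCN with $k(s+1)+1$ layers does so after augmentation.

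The bound has an easy informal explanation. A path in the query meets $k$ missing facts, each costing $s$ layers, and $k+1$ intact stretches, each costing one layer. This is not a proof, however, because arbitrarily many atoms of the path may be matched to the same missing fact (see Example 1).

In this paper, we show that one extremal choice turns the explanation into a proof. Among the inclusion-minimal trees that witness an answer, we take a largest one. It embeds into every tree witness that maps to it, including the one assembled from the query itself. Along a path of the embedded copy, all visits to the support of one missing fact fit within $s$ consecutive edges.

The proof consists of four elementary lemmas and relies on no external result. It needs no translation into logic, no well-quasi-orders, and no weight matrices. The only earlier proof that we know of is in the supplemental material of [7]. That material was not available to us, so we cannot compare the two proofs directly or rule out shared ideas.

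## 2 Preliminaries

We recall the setting of [7]. Fix finite sets $\mathrm{Pred}_1$ and $\mathrm{Pred}_2$ of unary and binary predicates. All KGs and queries are over $\mathrm{Pred}=\mathrm{Pred}_1\cup\mathrm{Pred}_2$.

We view a KG, or a conjunction of atoms, as an undirected pseudograph on its constants or variables, with one edge for each binary fact or atom. Loops and parallel edges count as cycles, and paths are simple. A *tree-CQ* is a constant-free query $q(x)=\exists\bar y.\,\phi(x,\bar y)$ where $\phi$ is a conjunction of atoms whose pseudograph is a tree. A *match* of $q$ in a KG $\mathcal K$ is a map $\mu$ from variables to constants that sends every atom of $\phi$ to a fact of $\mathcal K$. The set $q[\mathcal K]$ of *answers* consists of the values $\mu(x)$ of all matches. A *homomorphism* $f\colon\mathcal K\to\mathcal K'$ is a map on constants with $f(\mathcal K)\subseteq\mathcal K'$.

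**Definition 1.** A *completion function* assigns to each KG $\mathcal K$ a KG $\mathcal K^*\supseteq\mathcal K$ with the same constants. It is

- *monotonic under homomorphisms* if every homomorphism $\mathcal K_1\to\mathcal K_2$ is also a homomorphism $\mathcal K_1^*\to\mathcal K_2^*$;
- *$s$-local* if, whenever $\alpha\in\mathcal K^*$, there is $\mathcal K_\alpha\subseteq\mathcal K$ with $\alpha\in\mathcal K_\alpha^*$ in which every constant is at distance at most $s$ from every constant of $\alpha$;
- *$k$-incomplete* for $q$ if, whenever $a\in q[\mathcal K^*]$, some match of $q$ in $\mathcal K^*$ sends $x$ to $a$ and uses at most $k$ distinct facts outside $\mathcal K$.

A *fragment* of $q$ is a connected sub-conjunction $\psi(\bar z)$ of $\phi$ with at least one binary atom (see also Remark 1). Its variables $\bar z$ are listed in breadth-first order, so the first is the nearest to $x$. Each fragment has a fresh predicate $H_\psi$, and $\mathrm{Pred}_q$ is the set of these predicates. The *augmentation* $\mathcal R_q(\mathcal K)$ extends $\mathcal K$ by $H_\psi(\bar b)$ whenever all facts of $\psi(\bar b)$ are in $\mathcal K$.

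Let $\mathrm{Pred}_2^+$ contain each $R\in\mathrm{Pred}_2$ and a fresh inverse $\bar R$, and let $\delta=|\mathrm{Pred}_1|+1$. The *encoding* $G_{\mathcal D}$ of a possibly augmented KG $\mathcal D$ is a hypergraph on the constants of $\mathcal D$ with

- a hyperedge $(b_0,P,(b_1,\dots,b_n))$ of *colour* $P$, said to *leave* $b_0$, for each fact $P(b_0,\dots,b_n)$ with $n\ge1$;
- a hyperedge $(b_1,\bar R,(b_0))$ for each fact $R(b_0,b_1)$ with $R\in\mathrm{Pred}_2$;
- a label in $\{0,1\}^\delta$ for each constant, which records its unary facts and ends in $1$.

(Definition 4 of [7] prints a strict inequality in the first item. We follow the accompanying text, which encodes binary facts in both directions.)

**Definition 2.** An $L$-layer *$(\mathrm{Col},\delta)$-HRGCN*, for $L\ge1$ and a finite set $\mathrm{Col}$ of colours of fixed arities, consists of dimensions $\delta_0=\delta,\delta_1,\dots,\delta_L$ and arbitrary functions $\mathrm{Aggr}^\ell$, $\mathrm{Comb}^\ell$, and $\mathrm{Cls}$ with values in $\mathbb R^{\delta_{\ell-1}}$, $\mathbb R^{\delta_\ell}$, and $\{0,1\}$, respectively. Starting from the label $\mathbf v^0$ of each node $v$, it computes
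$$\mathbf v^\ell=\mathrm{Comb}^\ell\big(\mathbf v^{\ell-1},\mathrm{Aggr}^\ell(X_v^\ell)\big)\qquad(1\le\ell\le L),$$
where the multiset $X_v^\ell$ has a tuple $(c,\mathbf u_1^{\ell-1},\dots,\mathbf u_n^{\ell-1})$ for each hyperedge $(v,c,(u_1,\dots,u_n))$. For such a network $\mathfrak S$, the set $\mathfrak S_{\mathrm{true}}[G]$ consists of the nodes $v$ of $G$ with $\mathrm{Cls}(\mathbf v^L)=1$. An *RGCN* is an HRGCN whose colours are all binary.

## 3 The Layer Bound

We can now state the result to be proved.

**Theorem 1 (Pflueger, Tena Cucala, and Kostylev [7]).** *Let $q(x)$ be a tree-CQ, and let $\cdot^*$ be a completion function that is monotonic under homomorphisms, $s$-local, and $k$-incomplete for $q$. Suppose that an $L$-layer $(\mathrm{Pred}_2^+,\delta)$-RGCN $\mathfrak R$ satisfies $\mathfrak R_{\mathrm{true}}[G_{\mathcal K}]=q[\mathcal K^*]$ for all KGs $\mathcal K$. Then some $(\mathrm{Pred}_2^+\cup\mathrm{Pred}_q,\delta)$-HRGCN $\mathfrak S$ with $k(s+1)+1$ layers satisfies $\mathfrak S_{\mathrm{true}}[G_{\mathcal R_q(\mathcal K)}]=q[\mathcal K^*]$ for all KGs $\mathcal K$.*

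The next example, which the proof does not use, shows why it is not enough to replace each missing atom of $q$ by facts that derive it.

*Example 1.* Let $q$ have variables $z_0=x,z_1,\dots,z_n$, the atoms $A_i(z_i)$, and an $R$-atom between each two consecutive variables, directed from the even index to the odd one. Let
$$\mathcal M(a,b)=\{E(a,b)\}\cup\{A_i(a),A_i(b)\mid 0\le i\le n\},$$
and let the completion add $R(a,b)$ to every KG containing $\mathcal M(a,b)$. This completion is monotonic under homomorphisms and $1$-local. It is also $1$-incomplete, since a match that reaches an added fact can go back and forth along it from then on.

The match of $q$ in $\mathcal M(a,b)^*$ sends all $n$ binary atoms to one missing fact. Replacing each of them by a copy of $\mathcal M(a,b)$ gives a path of $n$ $E$-facts. No fragment shortens this path, whereas the bound is $3$. We must therefore discard part of the path, and here its first copy suffices.

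## 4 Proof of the Layer Bound

Throughout this section, we assume the hypotheses of Theorem 1 and put $r=k(s+1)+1$. The proof has three steps. In Sect. 4.1, we select a tree that witnesses a given answer. In Sect. 4.2, we cut this tree into blocks, at most $r$ along each path from the root. In Sect. 4.3, we construct a network that crosses one block per layer.

### 4.1 Selection of a Witness

A *rooted KG* is a KG with one of its constants designated as the root. From now on, homomorphisms and inclusions between rooted KGs preserve roots. A *tree* is a rooted KG whose pseudograph is a tree, and its *depth* is the largest distance from the root.

A *witness* is a rooted KG $\mathcal K$ whose root is in $q[\mathcal K^*]$. It is *minimal* if no proper subset is a witness. By monotonicity, the target of a homomorphism from a witness is a witness. In particular, so is its image, and hence

$$\text{if $f\colon\mathcal N\to\mathcal M$ is a homomorphism of witnesses and $\mathcal M$ is minimal, then $f(\mathcal N)=\mathcal M$.}\tag{1}$$

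Our first lemma is the standard unravelling argument. It is the only place where we use $\mathfrak R$.

**Lemma 1.** *For every witness $\mathcal K$, there is a tree witness of depth at most $L$ with a homomorphism to $\mathcal K$.*

*Proof.* Call the edges $(b,R,(b'))$ and $(b',\bar R,(b))$ of $G_{\mathcal K}$ *reverses* of each other. Define a tree $\mathcal U$ whose constants are the walks in $G_{\mathcal K}$ that start at the root, have length at most $L$, and never follow an edge immediately by its reverse. The root is the empty walk. Each walk $p$ gets the unary facts of its endpoint $\mathrm{end}(p)$. A walk $pe$ is joined to $p$ by $R(p,pe)$ if the edge $e$ has colour $R$, and by $R(pe,p)$ if it has colour $\bar R$. Then $\mathrm{end}\colon\mathcal U\to\mathcal K$ is a homomorphism.

If $|p|<L$, then $\mathrm{end}$ induces a colour-preserving bijection from the edges leaving $p$ in $G_{\mathcal U}$ to those leaving $\mathrm{end}(p)$ in $G_{\mathcal K}$. Indeed, the edge to the parent, if any, corresponds to the reverse of the last edge of $p$, and the edges to the children correspond to all the others. By induction on $\ell$, the network $\mathfrak R$ gives $p$ and $\mathrm{end}(p)$ the same vector in layer $\ell$ whenever $|p|+\ell\le L$. So $\mathfrak R$ accepts the root of $\mathcal U$, and $\mathcal U$ is a witness. ∎

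We now make the extremal choice.

**Lemma 2.** *For every witness $\mathcal K$, there is a tree witness $\mathcal M$ that has a homomorphism to $\mathcal K$ and the following property: every homomorphism $\pi$ from a tree witness $\mathcal N$ to $\mathcal M$ restricts to an isomorphism from some tree $\mathcal W\subseteq\mathcal N$ onto $\mathcal M$.*

*Proof.* By Lemma 1 and (1), all constants of a minimal witness are within distance $L$ of the root. Hence a minimal witness contained in a tree is itself a tree of depth at most $L$.

There are only finitely many minimal tree witnesses up to isomorphism. To see this, let a *branch* at a constant consist of the fact linking it to a child, together with the subtree of that child. In a minimal tree witness, no constant has two isomorphic branches, since folding one onto the other would contradict (1). A tree without such repetitions is determined by the unary facts of its root and the *set* of isomorphism types of the branches at its root. As $\mathrm{Pred}$ is finite, induction on the depth gives finiteness.

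By Lemma 1, some minimal tree witness maps to $\mathcal K$. Let $\mathcal M$ be one with the most constants. Given $\pi\colon\mathcal N\to\mathcal M$, take a minimal witness $\mathcal W\subseteq\mathcal N$. It is a tree and maps to $\mathcal K$ through $\mathcal M$, so it has no more constants than $\mathcal M$. But $\pi(\mathcal W)=\mathcal M$ by (1). Thus $\pi$ restricts to an isomorphism from $\mathcal W$ onto $\mathcal M$. ∎

### 4.2 Decomposition of the Witness

We next describe the pieces of a tree that correspond to single hyperedges.

**Definition 3.** The *top* of a connected set of binary facts in a tree is its constant nearest to the root. The set is a *block* if it is a single fact, or a copy of a fragment under an injective renaming that sends the first variable to the top. A tree is *$r$-shallow* if its binary facts can be partitioned into blocks so that each path from the root uses facts of at most $r$ blocks.

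**Lemma 3.** *The tree $\mathcal M$ of Lemma 2 is $r$-shallow.*

*Proof.* By $k$-incompleteness, there is a match $\mu$ of $q$ in $\mathcal M^*$ that sends $x$ to the root and uses at most $k$ facts outside $\mathcal M$. Call these facts *missing*. For a missing fact $\alpha$, let $\mathcal M_\alpha\subseteq\mathcal M$ be given by $s$-locality. For $\alpha\in\mathcal M$, let $\mathcal M_\alpha=\{\alpha\}$. In both cases $\mathcal M_\alpha$ is connected and acyclic, and it mentions the constants of $\alpha$ because $\alpha\in\mathcal M_\alpha^*$.

*Gluing.* For each atom $\beta$ of $q$, take a separate copy $\mathcal N_\beta$ of $\mathcal M_{\mu(\beta)}$. For each variable $z$, merge the copies of $\mu(z)$ in all $\mathcal N_\beta$ with $z$ in $\beta$ into one constant $[z]$. Let $\mathcal N$ be the result, rooted at $[x]$.

Then $\mathcal N$ is a tree. Indeed, it arises from the incidence tree of the variables and atoms of $q$ by replacing each atom with a tree and contracting the incidence edges. Monotonicity, applied to the copying maps $\mathcal M_{\mu(\beta)}\to\mathcal N$, shows that $z\mapsto[z]$ is a match of $q$ in $\mathcal N^*$. So $\mathcal N$ is a witness. Sending copies to their originals is a homomorphism $\pi\colon\mathcal N\to\mathcal M$. By Lemma 2, it maps some tree $\mathcal W\subseteq\mathcal N$ isomorphically onto $\mathcal M$, and it suffices to show that $\mathcal W$ is $r$-shallow.

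*Blocks.* If $\alpha=\mu(\beta)$ is missing, call $\mathcal N_\beta$ an *$\alpha$-patch*. Otherwise $\mathcal N_\beta$ is a single fact, and we call $\beta$ *intact*. Distinct variables are merged only across atoms that $\mu$ sends to loops. Since $\mathcal M$ has no loops, a constant $[z]=[z']$ with $z\ne z'$ always lies in a patch.

Split the intact binary atoms whose facts lie in $\mathcal W$ into connected components within $q$. Each component is a fragment. Its atoms give distinct edges of $\mathcal N$, with the same upper and lower ends as in $q$, so $z\mapsto[z]$ copies it onto a block of $\mathcal W$. Make every other binary fact of $\mathcal W$ a block on its own.

*Counting.* Let $P$ be a path in $\mathcal W$ from the root. For each missing $\alpha$ such that some constant of $P$ lies in an $\alpha$-patch, let $P_\alpha$ be the subpath from the first such constant $u$ to the last such constant $v$. These two constants may lie in different $\alpha$-patches.

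A path from the root can start in or enter $\mathcal N_\beta$ only at some $[z]$ with $z$ in $\beta$. Hence $\pi(u)$ occurs in $\alpha$. Since $\pi(v)$ occurs in $\mathcal M_\alpha$, the distance between $\pi(u)$ and $\pi(v)$ in $\mathcal M$ is at most $s$. As $\pi$ is an isomorphism between the trees $\mathcal W$ and $\mathcal M$, the path $P_\alpha$ has at most $s$ edges.

The paths $P_\alpha$ thus cover at most $ks$ edges. They cut the rest of $P$ into at most $k+1$ subpaths, where a $P_\alpha$ without edges also counts as a cut. No edge or inner constant of such a subpath lies in a patch. Its edges therefore come from intact atoms, with consecutive atoms sharing a variable, and so it lies within one block. Hence $P$ uses at most $ks+(k+1)=r$ blocks. ∎

### 4.3 Construction of the Network

We define $r$ layers, all of dimension $\delta$, that forget only multiplicities. The input labels come from a finite set. Suppose that the vectors of layer $\ell-1$ also come from a finite set, independent of the input. Then only finitely many sets can underlie the multisets $X_v^\ell$. Let $\mathrm{Aggr}^\ell$ depend only on the underlying set and give these sets distinct values. Let $\mathrm{Comb}^\ell$ give distinct values to the finitely many pairs it can receive. Both functions are zero elsewhere. The vectors of layer $\ell$ again come from a finite set.

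For constants $b$ of $\mathcal K$ and $b'$ of $\mathcal K'$, write $b\sim_\ell b'$ if they receive the same vector in layer $\ell$ on $G_{\mathcal R_q(\mathcal K)}$ and $G_{\mathcal R_q(\mathcal K')}$, respectively. By construction, if $b\sim_\ell b'$ and $\ell\ge1$, then

- (a) $b\sim_{\ell-1}b'$, and
- (b) for each hyperedge $(b,c,(b_1,\dots,b_n))$ there is a hyperedge $(b',c,(b_1',\dots,b_n'))$ with $b_i\sim_{\ell-1}b_i'$ for all $i$.

**Lemma 4.** *Let $\mathcal K$ and $\mathcal K'$ be rooted KGs whose roots are related by $\sim_r$. If an $r$-shallow tree $\mathcal M$ has a homomorphism $f$ to $\mathcal K$, then it has a homomorphism to $\mathcal K'$.*

*Proof.* Fix a partition as in Definition 3, and let $d(w)\le r$ be the number of blocks used by the path from the root to $w$. We define a map $g$ from the root downwards, maintaining $f(w)\sim_{r-d(w)}g(w)$. First, send the root to the root.

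Consider a block $B$ with top $w_0$, on which $g$ is already defined. Let $w_1,\dots,w_n$ be its other constants, in the order of the corresponding variables if $B$ copies a fragment. Then $d(w_i)=d(w_0)+1$ for $i\ge1$, so $r-d(w_0)\ge1$. Let $c$ be $R$ if $B=\{R(w_0,w_1)\}$, let it be $\bar R$ if $B=\{R(w_1,w_0)\}$, and otherwise let it be $H_\psi$ for the fragment $\psi$ that $B$ copies. A map sends $B$ into a KG exactly when it sends $(w_0,c,(w_1,\dots,w_n))$ to a hyperedge of the encoded augmentation of that KG. As $f(B)\subseteq\mathcal K$, property (b) provides values $g(w_1),\dots,g(w_n)$ that satisfy the invariant and $g(B)\subseteq\mathcal K'$.

Each non-root constant receives its value exactly once, from the block containing the edge to its parent. So $g$ is well defined and preserves binary facts. It preserves unary facts because $f(w)\sim_0 g(w)$ by (a). ∎

*Proof of Theorem 1.* Let $\mathfrak S$ consist of the above layers and the function $\mathrm{Cls}$ that accepts exactly the vectors obtained in layer $r$ at roots of witnesses. Then $\mathfrak S$ accepts every $a\in q[\mathcal K^*]$, for every KG $\mathcal K$.

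Conversely, suppose that $\mathfrak S$ accepts a constant $a'$ of a KG $\mathcal K'$, and make $a'$ the root of $\mathcal K'$. Then $a\sim_r a'$ for the root $a$ of some witness $\mathcal K$. By Lemmas 2 and 3, an $r$-shallow tree witness maps to $\mathcal K$. By Lemma 4, it also maps to $\mathcal K'$. Hence $\mathcal K'$ is a witness, that is, $a'\in q[(\mathcal K')^*]$. ∎

*Remark 1.* In [7], fragments must have height at least $2$. Example 2 of that paper counts height in nodes, which gives our definition. If height is counted in edges instead, the fragments lost are the stars centred at their first variable. The proof covers this reading too. Split each block of this shape into single facts; a path from the root uses at most one of them, so the count is unchanged.

## 5 Related Work

*KG Augmentation.* Theorem 1, its assumptions, the augmentation, and HRGCNs are all due to Pflueger, Tena Cucala, and Kostylev [7]. So is the idea that one layer can cross a whole matched fragment.

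*Unravellings and Minimal Trees.* Invariance under unravelling is classical in modal logic, and Barceló et al. [2] used it for graph neural networks. The version in Lemma 1 is a truncated universal cover, as used by Angluin [1]. Minimal models are a standard tool for homomorphism-closed classes [8], and tree-shaped witnesses of bounded depth occur in the rewriting of ontology-mediated queries [3]. Lemma 2 adapts two familiar facts about cores: a core is a retract of every homomorphically equivalent structure [4], and there are finitely many cores of bounded tree-depth [6].

The recent work closest to Sect. 4.1 is by Wałęga and Cuenca Grau [10, 11]. Using minimal trees, they show that homomorphism-preserved classes invariant under $L$-unravelling are definable in existential-positive modal logic of depth at most $L$. Their results keep the depth $L$, whereas Lemma 3 replaces it by a bound in terms of $k$ and $s$.

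*Injective Message Passing.* Choosing injective layers to simulate colour refinement goes back to Xu et al. [12] and Morris et al. [5]. Section 4.3 uses a set-based version for hypergraphs, and Lemma 4 is the usual "forth" argument for bounded bisimulations.

## 6 Conclusion and Future Work

We proved the layer bound of [7] under its original assumptions by selecting a largest minimal tree witness, embedding it into a tree glued along the query, and counting blocks on a path. The resulting network ignores multiplicities and uses finitely many feature vectors. Its layers depend only on the predicates, the query, and the number $k(s+1)+1$; the completion function otherwise affects only the classifier.

Like the original theorem, the result concerns general HRGCNs. It does not show that the mean-aggregation networks implemented in GNNQ attain the same bound, and our lookup tables can be very large. Finding conditions under which small networks of that restricted form suffice is a natural next step.
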